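# OPTIMAL LOCAL SPARSIFICATION OF THE RANDOM ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the $m\times m$ assignment problem with independent costs uniform on $[0,1]$. Lai's heuristic selects a sparse subgraph, deciding on each edge from its row and column alone, and then solves the sparse problem exactly. We determine how well any such selection can perform. To contain the optimal assignment with probability tending to 1, it is necessary and sufficient to keep $(2+o(1))\,m\sqrt{\ln m}$ edges. If at most $xm$ edges are kept on average, where $x\to\infty$ and $m\ge\exp(x^2/4)$, the least possible expected excess over the optimum is $\exp(-(1+o(1))x^2/4)$.

We also treat rules that inspect a neighbourhood of any fixed radius $r\ge1$ along edges of cost at most $m^{-1+o(1)}$. With $k=\lceil r/2\rceil+1$, the function $x^2/4$ is replaced by $2(x/2)^k/k!$. The number of edges required for exactness becomes $(2+o(1))\,m\,(\tfrac12k!\ln m)^{1/k}$.

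## CHAPTER I. Introduction

A dense assignment problem can be made cheaper to solve by first discarding most of its entries. Lai [7] showed that $O(m)$ entries, chosen by scanning rows and columns, give an assignment of expected cost below 6. In the experiments reported there, the answer was usually optimal. We ask how far this approach can be taken when the selection rule is chosen as well as possible.

### I.1 Preliminary definitions

Let $G=(S,T,E)$ be complete bipartite with $|S|=|T|=m$. Vertices of $S$ are *rows* and vertices of $T$ are *columns*. The costs $c_e$ are independent and uniform on $[0,1]$, and the *length* of $e$ is $w(e)=mc_e$. Ties have probability zero and are ignored. The optimal perfect matching is $M^*$.

The graph of edges of length at most $t$ is $G(t)$. Distance in it counts edges, and distance from an edge means distance from its nearer end. The *line* of a vertex is the labelled list of the lengths of all its edges.

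Fix a function $L=L(m)$ with $\ln^4m\le L\le m^{o(1)}$. A *rule of radius $r$* keeps or discards each edge $e$ as a function of its *view*, which consists of:

1. the edge $e$ and its length;
2. the lines of all vertices at distance less than $r$ from $e$ in $G(L)$, which are said to be *read*;
3. a random seed, common to all edges and independent of the costs.

No symmetry or computational efficiency is required. A rule of radius 1 sees the whole row and column of $e$, so Lai's construction is such a rule.

The kept edges form a graph $H$. Its *excess* $\Delta(H)$ is the minimum cost of a perfect matching in $H$ minus the cost of $M^*$. If $H$ has no perfect matching, we put $\Delta(H)=m$.

A *dual* is a vector $y$ on the vertices such that $y_u+y_v\le w(uv)$ for all edges, with equality on $M^*$. Duals exist by linear programming duality. A dual can be *shifted* by adding a constant on the rows and subtracting it on the columns. It is *normalized* if at least half of the columns have $y\ge0$ and at least half have $y\le0$. The *envelope* $Y(v)$ is the supremum of $|y_v|$ over all normalized duals.

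Throughout, $r$ is fixed, $t_+=\max(t,0)$, and
$$h=\lceil r/2\rceil,\qquad k=h+1,\qquad \lambda(x)=\frac{2(x/2)^k}{k!},\qquad x^*=2\left(\tfrac12k!\ln m\right)^{1/k}.$$
Thus $\lambda(x^*)=\ln m$.

### I.2 Previous work

**I.2.1 Expected cost.** Walkup [13] bounded the expected optimum by 3. Lai [7] and Avis and Lai [3] developed his argument into an $O(m^2)$ heuristic. Karp, Rinnooy Kan and Vohra [6] obtained expected cost $3+o(1)$ in the same time. Aldous [2] proved that the expected optimum tends to $\pi^2/6$. He also showed that a row uses its $p$th cheapest entry with limiting probability $2^{-p}$. Keeping the $d$ cheapest entries of each row therefore loses a fraction $2^{-d}$ of $M^*$ in the limit.

**I.2.2 Subgraphs containing the optimum.** Talagrand [12, Section 10] used expansion and alternating cycles to bound the largest cost in $M^*$. Frieze and Sorkin [4] showed that its order is $(\ln m)/m$. Hence a cost threshold preserves $M^*$ with $O(m\ln m)$ edges. We know of no earlier local rule shown to achieve $o(m\ln m)$, and of no superlinear lower bound valid for all local rules.

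**I.2.3 Local algorithms and duals.** Salez and Shah [9] showed that belief propagation achieves any fixed accuracy in a number of rounds depending on that accuracy. Here the radius is fixed and the number of kept edges varies. Ahmadian, Cohen and Roghani [1] obtained nearly tight bounds for local sparsification in a different model, where the objective is maximum cardinality and the arrival distributions are arbitrary.

Mordant [8] found the exact law of one selected dual. We need bounds on all duals at once, and prove them directly. The proof combines the expansion method of [4, 12] with the addition of extra vertices, a device used in another form by Wästlund [14]. The alternating trees below were suggested by the recursion for the potentials in [2].

### I.3 Summary of results

Theorems 1 and 2 give matching upper and lower bounds for rules of fixed radius $r$.

1. For $r\ge0$, the number of edges needed to contain $M^*$ with probability tending to 1 is $(1+o(1))x^*m$. In particular, no rule of bounded radius achieves this with $O(m)$ edges.
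2. For $r\ge1$, the least expected excess subject to $E|H|\le xm$ is $\exp(-(1+o(1))\lambda(x))$, as $x\to\infty$ with $m\ge\exp(\lambda(x))$.

## CHAPTER II. A local rule for the assignment problem

If a long edge is optimal, one of its ends has a large dual value. When that end has the usual supply of short edges, many nearby vertices must also have large dual values, which is very unlikely. The rule therefore keeps long edges only near vertices whose lines are unusual.

Let $x$ be a large parameter, and put
$$\lambda=\lambda(x),\qquad \sigma=x^{2/3},\qquad b=\lfloor x\rfloor-1,\qquad \Lambda=x^{2k+1}.$$
Asymptotic notation refers to $x\to\infty$, uniformly over all rules and all $m$ with
$$\lambda\le2\ln m.\tag{1}$$
In this range $\Lambda=O(\ln^3m)$, so $\Lambda\le L$ for large $x$. The letters $C,c$ denote positive constants depending at most on $r$.

A vertex is *regular* if, for every $p\le m$, the length of its $p$th shortest edge differs from $p$ by at most $\max(x,p)^{2/3}$. For $h\ge1$, an edge of $G(\Lambda)$ is *clean* if all vertices within distance $2h-2$ of it in $G(\Lambda)$ are regular, and the edges of $G(\Lambda)$ meeting those vertices form a tree.

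```
PROCEDURE SELECT [G, H, r, x]
BEGIN
    H ← G(x)
    IF r ≥ 1 THEN BEGIN
        add to H every edge of G(Λ) that is not clean
        add to H the 30 shortest edges of every vertex
    END
END.
```

Since $2h-2<r$ for $r\ge1$, SELECT has radius $r$. For $r=1$ the tree condition is automatic, and each vertex acts on its own line alone. Besides its 30 shortest edges, it keeps all edges up to length $x$ if it is regular, and all edges up to length $\Lambda$ otherwise.

## CHAPTER III. Probabilistic analysis of SELECT

### III.1 Some inequalities

Appendix A contains the proofs of the three lemmas below.

**Lemma 1.** *Fix $\rho$, let $2\le t\le L$, and condition on the length of an edge $e$. Let $B$ be the set of vertices within distance $\rho$ of $e$ in $G(t)$. Then:*

(a) *$E|B|^2\le t^{O(1)}$;*

(b) *$B$ contains a cycle of $G(t)+e$ with probability at most $t^{O(1)}/m$;*

(c) *$B$ contains an irregular vertex with probability at most $t^{O(1)}\exp(-cx^{1/3})$.*

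**Lemma 2.** *Consider an $N\times N$ problem with independent lengths uniform on $[0,m]$, where $m/2\le N\le m$. The following hold with absolute constants.*

(a) *For every integer $K\ge K_0$, with probability at least $1-4\cdot3^{-K}-CN^{-10}$, fewer than $4K^{-5}N$ vertices have $Y(v)>C\ln^2K$.*

(b) *For every vertex $v$ and every $t\ge0$,*
$$P(Y(v)>t)\le\tau(t):=C\exp(-c\sqrt t)+Cm^{-10}.$$

**Lemma 3.** *Let $M_0$ be a fixed matching with $O(x^h)$ edges and vertex set $U$. Condition on all lengths inside $U$. For $t\ge0$, the probability that $M_0\subseteq M^*$ and every dual satisfies $\sum_{u\in U}(y_u)_+\ge t$ is at most*
$$\exp\big(-(1-2/x)t+o(\lambda)\big)+C\exp(-3\lambda).$$

### III.2 Expected number of discarded optimal edges

By Lemma 1, the expected number of edges of $G(\Lambda)$ that are not clean is $o(m)$. Therefore
$$E|H\setminus G(x)|\le61m,\qquad E|H|\le(x+61)m.\tag{2}$$
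We shall show that
$$E|M^*\setminus H|\le m\exp(-(1-o(1))\lambda).\tag{3}$$

**III.2.1 Exceptional edges.** Call a vertex *remote* if its edge in $M^*$ is longer than $\Lambda$. Such an edge has an end with $Y>\Lambda/2$. By Lemma 2(b), symmetry and (1), a given vertex is remote with probability $O(\exp(-3\lambda))$.

Call $e\in M^*$ *exceptional* if a remote vertex lies within distance $2h$ of it in $G(\Lambda)$. Sum over the remote vertex, and use the Cauchy–Schwarz inequality with Lemma 1(a). The expected number of exceptional edges is at most $m\Lambda^{O(1)}\exp(-3\lambda/2)$, which is within the bound (3).

**III.2.2 Witnesses.** Let $e\in M^*\setminus H$ be nonexceptional. Then $x<w(e)\le\Lambda$, and $e$ is clean if $h\ge1$.

Start at an end $u_0$ of $e$ and repeat the following move $h$ times. From the current vertex $u$, take its $p$th shortest edge outside $M^*$, where $1\le p\le b$, to a vertex $z$. Then take the edge of $M^*$ from $z$ to its partner $u'$.

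Inductively, these walks stay in $G(\Lambda)$ and every move starts at a regular vertex. Hence $w(uz)\le p+1+\sigma$, and every dual satisfies
$$y_{u'}\ge-y_z\ge y_u-(p+1+\sigma).\tag{4}$$
For $h\ge1$, the first $2h-1$ steps of each walk lie in the tree in the definition of a clean edge, and they never backtrack. Different walks therefore reach different vertices after $2h-1$ steps. Their final vertices, being the partners of these, are also different.

Put $\alpha=\min(y_{u_0},x)$ and $\gamma=h(\sigma+2)$. By (4), the sum of $y_+$ over the final vertices of the walks from $u_0$ is at least
$$\sum_{p\in\{1,\dots,b\}^h}\Big(\alpha-h(\sigma+1)-\sum p_i\Big)_+
\ \ge\ \int_{[0,b]^h}\Big(\alpha-\gamma-\sum t_i\Big)_+dt\ =\ \frac{(\alpha-\gamma)_+^k}{k!}.$$
For $h=0$ this just says $(y_{u_0})_+\ge\alpha_+$.

Since $w(e)>x$, the values of $\alpha_+$ at the two ends of $e$ add up to at least $x$. Let $U$ be the set of vertices on all the walks from both ends. By convexity, every dual satisfies
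$$\sum_{u\in U}(y_u)_+\ge\frac{2(x/2-\gamma)^k}{k!}=(1-o(1))\lambda.\tag{5}$$

The set $U$ is the vertex set of a matching $M_0\subseteq M^*$ that contains $e$ and has $\kappa=O(x^h)$ edges. This matching extends to a spanning tree of $U$ in $G(\Lambda)$, which we call a *witness*.

**III.2.3 Counting witnesses.** A tree has at most one perfect matching. So a witness determines $M_0$, and it serves at most $\kappa$ edges $e$. The expected number of trees in $G(\Lambda)$ with $\kappa$ vertices on each side is
$$\binom m\kappa^2\kappa^{2\kappa-2}(\Lambda/m)^{2\kappa-1}\le m(3\Lambda)^{2\kappa}=m\exp(o(\lambda)).$$
The presence of a given tree depends only on lengths inside its vertex set. Applying Lemma 3 with (5) and summing over $\kappa$ proves (3).

### III.3 Expected excess

Let $r\ge1$, and let $F\subseteq H$ consist of the 30 shortest edges of every vertex. We complete $M^*\cap H$ by the standard method of short augmenting paths.

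Fix $a\le m/2$. The probability that some $a$ rows have at most $3a/2$ neighbours in $F$ is at most
$$\left[(3m/a)^{5/2}\left(\frac{3a}{2m}\right)^{30}\right]^a\le\left[\tfrac12(2a/m)^{27}\right]^a.$$
The same holds for columns, and the sum over $a$ is $O(m^{-27})$. By (1), this failure event contributes $O(\exp(-\lambda))$ to $E\Delta(H)$. Assume that it does not occur.

Suppose a matching leaves $g\ge1$ rows exposed. Grow alternating paths from the exposed rows, using $F$ for the edges outside the matching. The set of rows reached grows by a factor $3/2$ in each round until it exceeds $m/2$. Growing backwards from the exposed columns likewise gives more than $m/2$ rows. The two sets meet, so there is an augmenting path with $O(\ln(3m/g))$ edges.

Put $f=|M^*\setminus H|$. After $f$ augmentations we have a perfect matching in $H$. It has at most $Cf\ln(3m/f)$ edges outside $M^*$, all in $F$. Thus
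$$m\Delta(H)\le C\Lambda f\ln(3m/f)+\sum_{e\in F,\ w(e)>\Lambda}w(e).$$
The last sum has expectation $O(m\exp(-\Lambda/10))$ by the Chernoff bound. The function $f\ln(3m/f)$ is concave and increasing on $[0,m]$. Jensen's inequality and (3) now give
$$E\Delta(H)\le\exp(-(1-o(1))\lambda).\tag{6}$$

**Theorem 1.** *Fix $r\ge0$ and $0<\varepsilon<1$, and let the costs be independent and uniform on $[0,1]$.*

(a) *There is a rule of radius $r$ for which, as $m\to\infty$,*
$$P\big(|H|\le(1+\varepsilon)x^*m\ \text{ and }\ M^*\subseteq H\big)\to1.$$

(b) *If $r\ge1$, $x$ is sufficiently large and $m\ge\exp(\lambda(x))$, there is a rule of radius $r$ with*
$$E|H|\le xm,\qquad E\Delta(H)\le\exp(-(1-\varepsilon)\lambda(x)).$$

*Proof.* For (a), run SELECT with $x=(1+\eta)x^*$, where $0<\eta<\varepsilon$ and $(1+\eta)^k\le2$. The right side of (3) tends to 0. The size bound follows from concentration of the binomial variable $|G(x)|$, together with (2) and Markov's inequality. For (b), run SELECT with parameter $x-61$ and apply (2) and (6). Q.E.D.

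## CHAPTER IV. Lower bounds for all local rules

A rule of radius $r$ also has radius $2h$, so we take $r=2h$. We show that almost every edge of $G(x)$ can be forced into $M^*$ by an event outside its view. That event has probability at least $\exp(-(1+o(1))\lambda)$.

### IV.1 Definition of the forcing tree

Grow a tree from an edge $e$ as follows. The ends of $e$ are *high* vertices of level 0 and are *mates* of each other. Let $u$ be a high vertex of level $\ell<h$. Its $b$ shortest edges, other than the edge to its mate, lead in order to *low* vertices $z_1,\dots,z_b$. The shortest edge of $z_p$ other than $z_pu$ leads to the mate of $z_p$, which is a high vertex of level $\ell+1$.

High vertices of level $h$ are *leaves*, and all other vertices of the tree are *inner*. The vertex set $U$ has size $O(x^h)$. If the inner vertices are regular, then
$$p-\sigma\le w(uz_p)\le2x,\qquad w(z_p,\text{mate of }z_p)\le2+\sigma.\tag{7}$$

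Give each high vertex an *allowance*. At level 0 it is $a(u)=x/2$. The mate $u'$ of the $p$th child of $u$ has
$$a(u')=(a(u)-p)_++4\sigma.$$
Allowances depend only on position in the tree. A vertex reached through indices $p_1,\dots,p_\ell$ has allowance at most $(x/2-\sum p_i)_++4\ell\sigma$, which is at most $x-3\sigma$ for large $x$. Comparing a sum with an integral gives
$$q:=\exp\Big(-\sum_{u\text{ leaf}}(a(u)+\sigma)\Big)\ge\exp\big(-\lambda-O(\sigma x^h)\big)=\exp(-(1+o(1))\lambda).\tag{8}$$

We use three conditions.

* The edge $e$ is *sound* if $w(e)\le x$, the tree has distinct vertices, its inner vertices are regular, and every non-tree edge inside $U$ with an inner end is longer than $2x$.
* A sound edge is *ready* if at most $\sqrt m$ vertices are read, no leaf is read, and every non-tree edge from a leaf to a read vertex is longer than $2x$.
* For a sound edge, $Q_e$ is the event that every non-tree edge at a leaf $u$ is longer than $a(u)+\sigma$, and every non-tree edge between two leaves is longer than $2x$.

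The view determines whether $e$ is ready. Indeed, stop the construction at the first irregular inner vertex or repeated vertex. By (7), every line used up to then has been read.

Suppose $w(e)\le x$. Then $e$ is ready provided that its ball of radius $2h$ in $G(L)$ induces a tree with at most $\sqrt m$ vertices, and its ball of radius $2h$ in $G(2x)$ has only regular vertices. Lemma 1 gives
$$P(e\text{ is ready}\mid w(e)\le x)=1-o(1).\tag{9}$$

Given the view of a ready edge, the unseen lengths are independent and uniform. A leaf has $m-O(\sqrt m)$ unseen edges to non-leaves. There are $O(x^{2h})$ edges between leaves. Multiplying the probabilities for these edges gives
$$p_e:=P(Q_e\mid\text{view of }e)=(1+o(1))q.\tag{10}$$
The same estimate holds for a sound edge if we condition only on $w(e)$ and the lines of the inner vertices.

### IV.2 Probability that an edge is forced

Suppose that $e$ is sound and $Q_e$ holds. Define $y$ on $U$ as follows. Both ends of $e$ receive $w(e)/2$. If $z$ is the $p$th child of $u$ and $u'$ is its mate, put
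$$y_z=-(a(u)-p)_+-2\sigma,\qquad y_{u'}=w(zu')-y_z.$$
The values at two mates add up to the length of their edge. By (7), $y_u\le a(u)$ at every high vertex. We claim that
$$w(uv)-y_u-y_v\ge1\quad\text{for every edge inside $U$ not joining mates},\tag{11}$$
$$w(uz)-y_u\ge\sigma\quad\text{for every edge with }u\in U,\ z\notin U.\tag{12}$$

For a tree edge $uz_p$, (11) follows from (7) and $y_u+y_{z_p}\le p-2\sigma$. The other edges in (11) are longer than $2x$, while all values of $y$ are at most $x-3\sigma$.

Inequality (12) holds at low vertices because their values are at most $-2\sigma$. It holds at leaves by $Q_e$. At an inner high vertex, a non-tree edge has rank at least $b+1$, so its length is at least $x-1-\sigma\ge a(u)+\sigma$.

Let $Y'$ be the envelope of the problem with $U$ deleted. Call $e$ *forced* if it is sound, $Q_e$ holds, and
$$Y'(z)\le w(uz)-y_u-1\quad\text{for every edge with }u\in U,\ z\notin U.\tag{13}$$
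In that case, extend $y$ by any normalized dual of the smaller problem. The extension satisfies all the dual inequalities, with equality on a perfect matching that contains the mate edges. Hence **all mate edges of a forced edge $e$, including $e$ itself, belong to $M^*$**.

Let $W$ count the sound edges for which $Q_e$ holds but (13) fails. Given the lines of $U$, the lengths outside $U$ are still independent and uniform. By Lemma 2(b), condition (13) then fails with probability at most
$$\sum_{u\in U}\ \sum_{z\notin U}\tau\big(w(uz)-y_u-1\big).$$

By (12) and regularity, an inner vertex contributes at most
$$4x\,\tau(\sigma-1)+\sum_{4x<p\le m}\tau(p/4).$$
For a leaf, condition on $w(e)$, the inner lines and $Q_e$. Each edge leaving $U$ from the leaf has density at most $2/m$. Its expected contribution is therefore at most $2\int_{\sigma-1}^m\tau(t)\,dt$.

Both bounds are $O(\exp(-cx^{1/3})+m^{-9})$, and $|U|=O(x^h)$. Since there are at most $xm$ sound edges on average,
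$$EW=o(qxm).\tag{14}$$

Let $Z$ count the ready edges that the rule discards, and let $X$ count those among them for which $Q_e$ holds. At least $X-W$ forced edges are discarded. By (9) and (10),
$$EZ\ge(1-o(1))xm-E|H|,\qquad EX=(1+o(1))q\,EZ.\tag{15}$$

### IV.3 Cost of discarding forced edges

We show that every perfect matching $M$ satisfies
$$w(M)-w(M^*)\ge cx^{-h}\,\big|\{e\notin M:e\text{ is forced}\}\big|.\tag{16}$$

Fix a dual $y^\circ$ of the whole problem. Its reduced lengths $\bar w(uv)=w(uv)-y^\circ_u-y^\circ_v$ are nonnegative and unaffected by shifts. Their sum over $M$ is the left side of (16).

Let $e\notin M$ be forced, with vertex set $U$. Shift $y^\circ$ so that its restriction to the complement of $U$ is a normalized dual of that smaller problem. Now replace its values on $U$ by those of Section IV.2.

Both vectors have the same sum on $U$, namely the total length of the mate edges. The replacement therefore preserves the total reduced length of the edges of $M$ meeting $U$. After the replacement, (11) and (13) show that this total is at least 1, because $M$ covers an end of $e$ by an edge not joining mates. Thus
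$$\sum_{g\in M,\ g\text{ meets }U}\bar w(g)\ge1.\tag{17}$$

A vertex lies in the trees of only $O(x^h)$ forced edges. To see this, climb from it towards the root. A step along a mate edge is determined by $M^*$. A step from a low vertex to its parent has at most $3x$ choices, by regularity and (7). There are at most $h$ steps of the second kind. Summing (17) over $e$ proves (16). In particular,
$$\Delta(H)\ge cx^{-h}(X-W)/m.\tag{18}$$

### IV.4 Concentration of the number of discarded edges

Put
$$\xi_e=\mathbf 1(e\text{ is ready and discarded})\,\big(\mathbf 1(Q_e)-p_e\big),\qquad\Xi=\sum_e\xi_e.$$
Then $X=(1+o(1))qZ+\Xi$ and $\sum_eE\xi_e^2\le2qxm$. We prove that
$$E\,\Xi^2\le L^{O(1)}qxm+o(1).\tag{19}$$

Generate each length in two stages. First choose a reserve value, uniform on $(L,m]$. Then independently choose $\omega_g$, the minimum of $L$ and a uniform variable on $[0,m]$. The length of $g$ is $\omega_g$ if $\omega_g<L$, and is the reserve value otherwise.

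Condition on the reserve values and the seed. Each $\xi_e$ still has mean zero, because all thresholds in $Q_e$ are below $L$. Let a superscript $g$ indicate that $\omega_g$ has been independently resampled. The Efron–Stein inequality, in the form given by Steele [10], yields
$$E\,\Xi^2\le\tfrac12\sum_gE(\Xi-\Xi^g)^2.$$

Say that $g$ is *near* $e$ if an end of $g$ is within distance $2h$ of $e$ in $G(L)$. This relation does not depend on $\omega_g$. Resampling $g$ can change $\xi_e$ only if $g$ is near $e$, and each of $e$ and $g$ belongs to $G(L)$ before or after the resampling.

The probability that either version of $G(L)$ has a degree above $2L$ is at most $4m\exp(-L/3)$. Since $|\Xi|\le m^2$, these cases contribute $o(1)$ in total. Otherwise, only $L^{O(1)}$ terms can change. The Cauchy–Schwarz inequality and the symmetry of the two versions bound the remaining contribution by
$$L^{O(1)}\,E\Big[\mathbf 1(\text{all degrees}\le2L)\sum_e\xi_e^2\sum_{g\text{ near }e}\big(\mathbf 1(g\in G(L))+L/m\big)\Big].$$
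Under the degree condition, the innermost sum is $L^{O(1)}$. This proves (19).

**Theorem 2.** *Fix $r\ge0$ and $0<\varepsilon<1$, and let the costs be independent and uniform on $[0,1]$.*

(a) *Uniformly over all rules of radius $r$, as $m\to\infty$,*
$$P\big(|H|\le(1-\varepsilon)x^*m\ \text{ and }\ M^*\subseteq H\big)\to0.$$

(b) *If $x$ is sufficiently large and $m\ge\exp(\lambda(x))$, every rule of radius $r$ with $E|H|\le xm$ has*
$$E\Delta(H)\ge\exp(-(1+\varepsilon)\lambda(x)).$$

*Proof.* For (a), take $x=(1-\varepsilon/2)x^*$. By (8), $qm\ge m^{\varepsilon/3}$ for large $m$. Hence (14) and (19) show that $W/(qxm)$ and $\Xi/(qxm)$ tend to 0 in probability.

By (9), Markov's inequality and concentration of $|G(x)|$, there are $(1-o(1))xm$ ready edges with probability tending to 1. If also $|H|\le(1-\varepsilon)x^*m$, then $Z\ge\varepsilon xm/3$. Outside an event of probability $o(1)$ it follows that $X>W$, so an edge of $M^*$ is discarded.

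For (b), choose $\eta>0$ with $(1+\eta)^k\le1+\varepsilon/2$. Carry out this chapter's construction with parameter $(1+\eta)x$, which satisfies (1). By (14) and (15), $E(X-W)\ge\eta qxm/2$ for large $x$. The result follows from (8) and (18). Q.E.D.

## CHAPTER V. Conclusion

For uniform costs and each fixed radius, SELECT preserves the optimum with asymptotically the fewest possible edges. For $r\ge1$ it also attains the best leading exponent in the excess. Table 1 lists the first cases. The leading terms improve only at every second step of the radius.

**Table 1.** Leading terms for the best rule of radius $r$.

| Radius | Edges per row needed for exactness | $-\ln E\Delta(H)$ with $x$ edges per row, $x\to\infty$, $\lambda(x)\le\ln m$ |
|---|---|---|
| 0 | $\ln m$ | — |
| 1, 2 | $2(\ln m)^{1/2}$ | $x^2/4$ |
| 3, 4 | $2(3\ln m)^{1/3}$ | $x^3/24$ |
| 5, 6 | $2(12\ln m)^{1/4}$ | $x^4/192$ |

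The lower bounds concern the information available to the selection rule, and do not restrict the running time of general algorithms. We leave open how fast the radius must grow with $m$ for $O(m)$ edges to preserve the optimum.

## APPENDIX A. Proofs of Lemmas

### Proof of Lemma 1

The size of $B$ is dominated by the population up to generation $\rho$ of a branching process with two ancestors and offspring law $\mathrm{Bin}(m,t/m)$. This gives (a).

A cycle in $B$ yields a connected unicyclic subgraph containing $e$ with a bounded number $s$ of vertices. The expected number of these is $O(m^{s-2}(t/m)^{s-1})$. This gives (b).

For (c), condition on the length of one edge at a vertex $v$. For $0\le s\le m$, the number of edges at $v$ of length at most $s$ is within 1 of a $\mathrm{Bin}(m-1,s/m)$ variable. Apply the Chernoff bounds [5, Chapter 2] at $s=p\pm\max(x,p)^{2/3}$. The probability that $v$ is irregular is at most
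$$\sum_p2\exp\big(-c\max(x,p)^{1/3}\big)\le\exp(-c'x^{1/3}).$$
Now sum over the paths of at most $\rho$ steps from an end of $e$ that avoid its other end. Only one edge among $e$ and the edges of such a path meets the last vertex. Q.E.D.

### Proof of Lemma 2

Rescaling by a factor of at most 2, we may take the lengths uniform on $[0,N]$. We may also assume that $N$ is large.

Write $j^*$ for the row matched to column $j$ in the optimum. Form a digraph with an arc $i\to j$ of weight $w(ij)$ for every row $i$ and column $j$, and an arc $j\to j^*$ of weight $-w(j^*j)$ for every column. By optimality it has no negative cycle. Let $D(u,v)$ be the least weight of a path from $u$ to $v$.

For a dual $y$, put $\varphi=y$ on columns and $\varphi=-y$ on rows. Then
$$\varphi(v)\le\varphi(u)+D(u,v).\tag{A1}$$

*Step 1. Large sets are near each other.* Let $\mathcal E$ be the following event: every set of $a\le N/2$ vertices on one side has more than $3a/2$ neighbours along edges of length at most $50\ln(3N/a)$. A union bound gives
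$$P(\mathcal E\text{ fails})\le2\sum_{1\le a\le N/2}(3N/a)^{5a/2}(3N/a)^{-50a/4}=O(N^{-10}).$$

For $0<\delta\le1/8$, put $\theta=\ln(1/\delta)$ and $R=600\theta^2$. On $\mathcal E$ we have:

> (A2) If $A$ and $B$ each consist of at least $\delta N$ vertices from a single side, then $D(u,v)\le R$ for some $u\in A$, $v\in B$.

Indeed, replace $A$ by its partners if it consists of columns, and reduce it to $\lceil\delta N\rceil$ rows. Alternately expand along edges of length at most $100\theta$ and return along matching arcs, whose weights are nonpositive. Within $3\theta$ rounds we reach more than $N/2$ columns, each by a path of weight at most $300\theta^2$. Working backwards, more than $N/2$ columns reach $B$ within the same bound. Some column belongs to both sets.

Let $y$ be any one normalized dual. Apply (A1) and (A2), taking one of the two sets to be the columns with $\varphi\le0$ or those with $\varphi\ge0$. It follows that fewer than $4\delta N$ vertices have $|y_v|>R$. Since this holds for every $\delta\le1/8$,
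$$\sum_v|y_v|^4\le CN\quad\text{on }\mathcal E.\tag{A3}$$
So far the exceptional vertices may depend on the dual. The next two steps remove this dependence.

*Step 2. Many pairs are close.* Call a column $j$ and a row $i$ *close* if $D(j,i)\le3$, and put
$$\Psi=\frac1{2N^2}\sum_{j,i}(3-D(j,i))_+^2.$$
We claim that, if $N\ge6K^2$,
$$P\big(\Psi\le1/(2K^2)\big)\le4\cdot3^{-K}.\tag{A4}$$

Add new rows $s_1,\dots,s_K$ and new columns $t_1,\dots,t_K$, with independent lengths uniform on $[0,N]$. The enlarged optimum is a uniformly distributed permutation. It contains all the edges $s_pt_p$ with probability $N!/(N+K)!\le N^{-K}$.

Now fix an old matrix with $\Psi\le1/(2K^2)$. The following three events are independent.

1. All $w(s_pt_p)$ are at most 3. This has probability $(3/N)^K$.
2. All other edges between new vertices are longer than 3. This has probability at least $1-3K^2/N\ge1/2$.
3. For all $p,p'$ and all old $j,i$, we have $w(s_pj)+D(j,i)+w(it_{p'})>3$. This has probability at least $1-K^2\Psi\ge1/2$.

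When all three occur, extend the old optimum by the edges $s_pt_p$. An alternating cycle through new vertices splits into arcs $t_p\to s_p$, each of weight at least $-3$, and equally many connecting paths, each of weight greater than 3. So the extended matching is optimal. Therefore
$$N^{-K}\ge\tfrac14(3/N)^K\,P\big(\Psi\le1/(2K^2)\big),$$
which is (A4).

Suppose that $\mathcal E$ holds and $\Psi>1/(2K^2)$. Let $f$ be the proportion of close pairs. By (A1), $(3-D(j,i))_+\le3+|y_i|+|y_j|$. The Cauchy–Schwarz inequality and (A3) give $\Psi^2\le Cf$.

Take $\delta=K^{-5}$. For $K\ge K_0$ we have $f\ge cK^{-4}\ge2\delta$. Let $J$ be the set of columns close to at least $\delta N$ rows, and $I$ the set of rows close to at least $\delta N$ columns. Counting close pairs shows that $|I|,|J|\ge\delta N$.

If $N<6K^2$, the same conclusion is automatic. In that case $\delta N\le1$, and every column is close to its partner.

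*Step 3. All duals at once.* By (A2), all but fewer than $2\delta N$ vertices $v$ reach some $j\in J$ by a path of weight at most $R$. Apply (A2) again to the rows close to $j$. It shows that $j$ reaches more than $N/2$ columns by paths of weight at most $R+3$.

For every normalized dual, one of these columns has $\varphi\ge0$. By (A1), $\varphi(v)\ge-2R-3$.

The reverse argument with $I$ gives $\varphi(v)\le2R+3$ outside another set of fewer than $2\delta N$ vertices. Neither exceptional set depends on the dual. Since $R=O(\ln^2K)$, this proves (a).

By symmetry among the vertices of each side,
$$P(Y(v)>C\ln^2K)\le4K^{-5}+4\cdot3^{-K}+CN^{-10}.$$
Taking $K=\lfloor\exp(c\sqrt t)\rfloor$ proves (b). Bounded values of $t$ are covered by enlarging $C$. Q.E.D.

### Proof of Lemma 3

Let $\kappa=|M_0|$, and apply Lemma 2(a) with $K=\lceil3\lambda\rceil$ to the problem with $U$ deleted. Call a vertex of that problem *good* if its envelope there is at most $s=C\ln^2K$. Except with probability $O(\exp(-3\lambda))$, each side has at least $(1-1/x)m$ good vertices. Condition on such an outcome.

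For $u\in U$, let $B_u$ be the length of the shortest edge from $u$ to a good vertex. These variables are independent, and $P(B_u>z)\le\exp(-(1-1/x)z)$ for $z\ge0$. Hence
$$E\exp\big((1-2/x)B_u\big)\le x.$$

If $M_0\subseteq M^*$, a dual of the whole problem restricts to a dual of the smaller one. Shift it so that the restriction is normalized. Then $(y_u)_+\le B_u+s$ for every $u\in U$.

The event in the lemma therefore implies $\sum_uB_u\ge t-2\kappa s$. By Markov's inequality, this has probability at most
$$x^{2\kappa}\exp\big(-(1-2/x)(t-2\kappa s)\big).$$
Finally, $\kappa(s+\ln x)=O(x^h\ln^2x)=o(\lambda)$. Q.E.D.
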